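# Learning Flat Networks Can Require Deep Networks, Assuming LWE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Depth separations exhibit problems that small flat networks cannot represent. This note shows that depth can be indispensable even when a small flat network is exactly right. It gives a class of ReLU networks with $d$ inputs, one hidden layer and $O(d^2)$ nodes. From noiseless labels, and under every distribution on finite-precision inputs, the class is learnable in polynomial time by networks with $O(d)$ layers. If learning with errors (LWE) is hard for polynomial moduli, then no polynomial-time algorithm learns it with a constant number of layers of piecewise affine nodes, whatever their width and weights. If LWE is hard for subexponential moduli, then $d^{1-\eta}$ layers do not suffice for any constant $\eta>0$. Under the first assumption the effect occurs at every depth: for each $l\ge2$, on suitable input domains, the same class is efficiently learnable with $l+1$ layers but not with $l$.

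## 1 Overview

Abernethy, Kulesza and Telgarsky [1] studied the *$k$-ap*, a set of $2^k+1$ collinear points with alternating labels. A narrow network with $2k$ layers fits it, while a flat network needs exponentially many nodes. They paired this result with a training algorithm, since a compact network is useful only if it can be found. That reservation applies equally to flat networks, and it raises a question which representation results do not address. Suppose a small flat network labels the data perfectly. Can it happen that the only accurate networks one can find are deep?

The notation follows [1]. A univariate function is *$t$-sawtooth* if it is affine on each of at most $t$ intervals partitioning its domain. Throughout, $\sigma$ is any fixed $t$-sawtooth activation with rational parameters, and $\sigma_{\mathrm R}(z)=\max\{0,z\}$. The class $\mathcal N(\sigma;m,l)$ consists of networks with $l$ layers of at most $m$ nodes, the last layer being a single output node. One hidden layer thus means $l=2$. In the lower bounds, a node may read the input and all earlier layers. A network $f$ classifies by $\tilde f(x):=\mathbb 1[f(x)\ge1/2]$, and its error is $\mathcal R(f):=\Pr[\tilde f(x)\ne y]$.

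Inputs have $k$ bits of precision: with $q:=2^k$, they lie in $X_{d,k}:=\{0,1/q,\dots,1\}^d$. The targets are
$$\mathcal P_d:=\big\{x\mapsto \mathbb 1[\langle w,x\rangle\in\mathbb Z]\ :\ w\in\mathbb Z^d,\ \|w\|_\infty\le d\big\}.$$
On $\{0,1/2\}^d$ these are the parity checks. An *efficient learner* receives independent examples from an arbitrary distribution on $X_{d,k}$, labeled by a member of $\mathcal P_d$. In time $\mathrm{poly}(d,k,1/\epsilon,1/\delta)$ it writes down a network with rational weights, whose error is at most $\epsilon$ with probability $1-\delta$.

Write $\mathrm{LWE}(k)$ for the assumption that LWE in dimension $n$ with modulus $2^{k(n)}$ cannot be solved in polynomial time; Section 3.2 states it precisely. *Polynomial-modulus LWE* means $\mathrm{LWE}(\lceil C\log_2 n\rceil)$ for every large constant $C$. *Subexponential-modulus LWE* means $\mathrm{LWE}(\lceil n^\beta\rceil)$ for every constant $\beta\in(0,1)$. Both are standard in cryptography.

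**Theorem 1.1** (Flat targets, deep hypotheses).

1. *Every member of $\mathcal P_d$ is the classifier of a network in $\mathcal N(\sigma_{\mathrm R};4d^2,2)$.*
2. *Some efficient learner for $\mathcal P_d$ outputs networks in $\mathcal N(\sigma_{\mathrm R};2dk,O(d))$.*
3. *Under polynomial-modulus LWE, no efficient learner for $\mathcal P_d$ outputs $\sigma$-networks with a constant number of layers. Under subexponential-modulus LWE, none outputs $\sigma$-networks with at most $d^{1-\eta}$ layers, for any constant $\eta>0$. Both statements hold already for $\epsilon=0.49$ and $\delta=1/4$.*

Under the stronger assumption, then, two layers represent the class and $d^{1-o(1)}$ layers are needed to learn it. The lower bound persists if the learner is given a sampler for the data and a perfect deep network of width two. So compressing a deep network into a flat one, in the manner of Ba and Caruana [2], can be intractable even when a perfect small flat network exists.

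The second result separates consecutive depths by restricting the input domain. A *reader of depth $j$* for $X\subseteq X_{d,k}$ extracts small digits from the input. It consists of an integer $T$ written in unary, a matrix $M\in\mathbb Z^{d\times T}$, and $j$ layers of ReLUs followed by an affine map. These compute a function $g:X\to\{0,\dots,T\}^T$ with $qx=Mg(x)$ on $X$. For example, Boolean inputs have a reader of depth zero.

**Theorem 1.2** (Depth hierarchy for learning). *Fix $l\ge2$. Consider learning $\mathcal P_d$ under distributions on a domain with a reader of depth $l-1$, where the learner is given the reader and time polynomial in its length. Some efficient learner outputs ReLU networks with $l+1$ layers. Under polynomial-modulus LWE, no efficient learner outputs $\sigma$-networks with $l$ layers, even for $\epsilon=0.49$ and $\delta=1/4$.*

The targets have two layers for every $l$. By contrast, the separations of [1, 3, 4] and Safran's hierarchy for consecutive depths [5] use targets that the shallower networks cannot approximate. The same is true of the algorithmic separations of Safran and Lee [6] and of Ren, Wang and Lee [7]. Classical hardness results for proper learning [8, 9] are overcome by enlarging the hypothesis at constant depth. Cryptographic hardness results for flat networks [10, 11] exclude deep hypotheses as well. Theorems 1.1 and 1.2 appear to be the first in which the targets are flat, deep hypotheses can be found efficiently, and every efficient algorithm fails at smaller depth regardless of width.

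The closest construction is due to Degwekar, Nakkiran and Vaikuntanathan [12], following Bubeck et al. [13]. They distinguish a linear code from one of its cosets, a task which is easy by linear algebra but hard to learn *robustly* under LWE. The data used here are of that kind. Their result concerns perturbed inputs, however, and a flat network with large weights need not be robust at any data point. The link to depth comes from showing that, for a random code, the data split into long alternating progressions. Passing to a random code is Regev's security argument [14], and Theorem 1.2 also borrows the nested clusters of [5].

The hard distributions below are specially constructed, and nothing is claimed for Gaussian or uniform inputs. The learner uses lattice reduction and requires noiseless labels. All proofs are in the appendices.

## 2 Representation results

The plan is to construct two families of distributions, both fit by a narrow deep network. The first is also fit by a small flat network, and the second is not. An efficient learner cannot tell the families apart, so the lower bound for the second constrains what it can output on the first. Everything in this section is unconditional.

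The upper bounds use a wider form of the mirror map of [1].

**Lemma 2.1.** *Let $g_1,\dots,g_p$ be affine functions bounded in absolute value by an integer $F\ge1$ on some set, and let $a,l$ be positive integers with $a^l\ge4F$. On that set, $\mathbb 1[g_1,\dots,g_p\in\mathbb Z]$ is the classifier of an explicit network in $\mathcal N(\sigma_{\mathrm R};pa,l+1)$.*

Now let $B\in\mathbb Z_q^{(n+1)\times D}$. Write $A$ for its first $n$ rows and $u^\top$ for its last row, and set $h:=(0,\dots,0,q/2)$. For $z\in\mathbb Z^D$ and $y\in\{0,1\}$, define
$$c(z,y):=Bz+(1-y)h \bmod q\ \in\{0,\dots,q-1\}^{n+1}.$$
The distribution $\mu_B$ draws $z\in\{0,\dots,q-1\}^D$ and $y\in\{0,1\}$ uniformly and independently. It outputs the point $x:=(z,c(z,y))/q$ with label $y$, so $d=D+n+1$. An example is thus a ciphertext in the style of [14], published together with its randomness.

Call $B$ *planted* if $A$ is uniform and $u=A^\top s+e \bmod q$. Here the entries of $s\in\mathbb Z^n$ and $e\in\mathbb Z^D$ are independent centered Gaussians of variance $n$, rounded to the nearest integer.

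**Lemma 2.2.** *From any $B$, one can efficiently compute a network in $\mathcal N(\sigma_{\mathrm R};2,O(k+\log d))$ with zero error on $\mu_B$. If $B$ is planted and $D=\mathrm{poly}(n)$, then with probability $1-o(1)$ some member of $\mathcal P_d$ has zero error on $\mu_B$.*

When $B$ is instead uniform, there is a short integer vector $v$ with $Bv=h$. Adding $v$ to $z$ and flipping $y$ leaves $c$ unchanged. The support therefore splits into long collinear chains with alternating labels, and each chain is as hard for flat networks as the $k$-ap of that length.

**Lemma 2.3.** *Let $r\ge2$ be an integer, let $D=r(n+1)+1$, and let $B$ be uniform. With probability at least $1-2^{-n/2}$, for all $m$ and $l$, every $f\in\mathcal N(\sigma;m,l)$ satisfies, on $\mu_B$,*
$$\mathcal R(f)\ge\frac12-\frac{2dt\,(tm)^{l-1}}{2^{(1-1/r)k}}.$$

The two cases differ sharply in the objective $Q_1$ of [1], the reciprocal of the least $\ell_1$ distance between oppositely labeled points. With high probability, $Q_1\le2n$ on the support in the planted case, and $Q_1\ge2^{(1-1/r)k}/(2d)$ in the uniform case.

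## 3 Algorithm

The positive examples confine $w$ to a lattice, as in the closure algorithm of Helmbold, Sloan and Warmuth [15]. Every vector $b$ of this lattice gives a test $\langle b,x\rangle\in\mathbb Z$ that all positive examples pass. By Lemma 2.1, a narrow network performs the test in about $\log_2\|b\|_1$ layers. Finding a shallow network in this way amounts to finding short vectors.

Algorithm 1 uses a subroutine for the $\gamma$-approximate closest vector problem. Given a coset of a lattice, the subroutine returns an element whose Euclidean norm is within a factor $\gamma$ of the minimum. Babai's algorithm [16] achieves $\gamma=2^{d/2}$ in polynomial time.

> **Algorithm 1.**
>
> **input** Labeled examples in $X_{d,k}$.
>
> 1. Set $L:=\{b\in\mathbb Z^d:\langle b,x\rangle\in\mathbb Z\text{ for all positive examples }x\}$ and $\mathcal T:=\emptyset$.
> 2. While some negative example $x$ has $\langle b,x\rangle\in\mathbb Z$ for all $b\in\mathcal T$:
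>    - For $0\le i\le k$, set $L_i:=\{b\in L:2^i\langle b,x\rangle\in\mathbb Z\}$.
>    - Apply the subroutine to each nonempty coset $L_{i+1}\setminus L_i$, and keep the shortest result.
>    - Reduce its entries modulo $q$ into $[-q/2,q/2]$, and add it to $\mathcal T$.
> 3. **return** the network of Lemma 2.1 for the functions $\langle b,\cdot\rangle$, $b\in\mathcal T$.

### 3.1 Guarantees

**Lemma 3.1.** *On examples labeled by a member of $\mathcal P_d$, Algorithm 1 finds at most $dk$ vectors, each with*
$$\|b\|_1\le F:=\min\{\lceil\gamma d^2\rceil,\ d2^k\}.$$
*Its output may be taken in $\mathcal N(\sigma_{\mathrm R};dka,l+1)$ whenever $a^l\ge4F$. With $O((d^2k^2+\log(1/\delta))/\epsilon)$ examples, its error is at most $\epsilon$ with probability $1-\delta$.*

In particular, if the closest vector problem could be efficiently approximated within a polynomial factor, then $\mathcal P_d$ would be efficiently learnable with two layers. The lower bounds in Theorems 1.1 and 1.2 therefore cannot hold unless lattice problems are hard.

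### 3.2 Optimality

Let $k=k(n)$ be efficiently computable and polynomially bounded. The assumption $\mathrm{LWE}(k)$ states the following: for every polynomial $D(n)$, no randomized polynomial-time algorithm distinguishes planted $B$ from uniform $B$ with constant advantage for all large $n$. This is decision LWE with a short secret. It follows from the worst-case quantum hardness of approximating lattice problems within a factor $2^k\mathrm{poly}(n)$ [14, 17, 18].

**Theorem 3.2.** *Assume $\mathrm{LWE}(k)$, fix an integer $r\ge2$, and let $D=r(n+1)+1$. No polynomial-time algorithm, given a planted $B$, outputs with probability at least $1/2$ for all large $n$ a network $f\in\mathcal N(\sigma;m,l)$ such that*
$$\mathcal R(f)\le0.49\ \text{ on }\mu_B\qquad\text{and}\qquad t\,(tm)^{l-1}\le\frac{2^{(1-1/r)k}}{400\,d}.$$

The algorithm here knows $B$. It can therefore sample from $\mu_B$ and construct the perfect deep network of Lemma 2.2.

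For fixed $l\ge2$ and $k=\lceil C\log_2n\rceil$, Lemma 3.1 attains $l$ layers with width $dk\lceil(4d2^k)^{1/(l-1)}\rceil$. Since $r$ is arbitrary, polynomial-modulus LWE implies that the least width attainable in polynomial time is $2^{(1\pm o(1))k/(l-1)}$, where $o(1)$ vanishes as $C\to\infty$. This is the same tradeoff that governs representation of the $k$-ap.

## A Proof of Theorem 1.1

### A.1 Proof of lower bound

The first lemma is the piece count of [1], with skip connections allowed.

**Lemma A.1.** *Along any line, every $f\in\mathcal N(\sigma;m,l)$ is $t(tm)^{l-1}$-sawtooth.*

*Proof.* Consider an interval on which all nodes of the first $i$ layers are affine. Each node of the next layer is $t$-sawtooth there. The common refinement of their partitions has at most $1+m(t-1)\le tm$ intervals. The last layer has one node and contributes a factor $t$. ∎

The second is a leftover hash lemma [19], proved here because $q$ is not prime.

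**Lemma A.2.** *Let $R=2^\rho$ with integer $\rho\ge1$, and suppose $D-1\ge\max\{2,(k+1)/\rho\}(n+1)$. Let $B$ be uniform, and let $\tau$ be uniform in $\{0,\dots,R-1\}^D$.*

1. *If $\Delta_B$ is the total variation distance of $B\tau \bmod q$ from uniform, then $\mathbb E\Delta_B\le2^{-n/2}$.*
2. *With probability at least $1-2^{-n/2}$, some $v\in\{0,\dots,R-1\}^D$ has $Bv=h \bmod q$.*

*Proof.* The first claim will be proved for any number $D'\ge D-1$ of columns. Put $N:=n+1$ and let $\tau'$ be an independent copy of $\tau$. Let $\kappa$ be the greatest common divisor of $q$ and the entries of $\tau-\tau'$. Given $\tau$ and $\tau'$, the vector $B(\tau-\tau')$ is uniform on $(\kappa\mathbb Z_q)^N$, so it vanishes with probability $(\kappa/q)^N$.

If $\tau\neq\tau'$, then $\kappa=2^i$ with $i<\rho$. For such $i$, the probability that $2^i$ divides all entries of $\tau-\tau'$ is $2^{-iD'}$. Hence
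$$q^N\Pr[B\tau=B\tau']=\mathbb E\kappa^N\le1+\sum_{i\ge1}2^{i(N-D')}+q^NR^{-D'}\le1+3\cdot2^{-N}.$$
By Cauchy–Schwarz, $4\Delta_B^2\le q^N\Pr[B\tau=B\tau'\mid B]-1$. Jensen's inequality now gives the first claim.

For the second, write $B=(b_1\mid B')$ and look for $v=(1,\tau)$. The vector $h-b_1$ is uniform and independent of $B'$. It therefore lies outside the support of $B'\tau$ with probability at most $\mathbb E\Delta_{B'}$. ∎

**Lemma A.3.** *Let $v\in\{0,\dots,V\}^D$ satisfy $Bv=h \bmod q$, and let $\Omega:=(z_0+\{0,\dots,R-1\}^D)\times\{0,1\}$ with $z_0\in\mathbb Z^D$. Then $\Omega$ splits into at most $(DV/R)|\Omega|$ chains*
$$(z,y),\ (z+v,1-y),\ (z+2v,y),\ \dots$$
*on each of which $c$ is constant. If a function of $z$ is $t'$-sawtooth along the segment spanned by a chain with $p$ elements, then its classifier errs on at least $p/2-t'$ of them.*

*Proof.* Since $v\ne0$, the maximal chains partition $\Omega$. Since $2h=0 \bmod q$, it holds that $c(z+v,1-y)=c(z,y)$. An element ends its chain only if some coordinate of $z-z_0$ is at least $R-V$. This happens for at most a $DV/R$ fraction of $\Omega$.

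The classifier changes value at most $2t'-1$ times along the segment. Thus at least $p-2t'$ consecutive pairs receive equal predictions. Each such pair contains an error, and each error belongs to at most two pairs. ∎

*Proof of Lemma 2.3.* Apply Lemma A.2 with $\rho=\lceil(k+1)/r\rceil\le k/r+1$. With the stated probability, it gives a vector $v$ with entries at most $2^{k/r+1}$. Apply Lemma A.3 with $z_0=0$ and side length $q$. As $c$ is constant on each chain, the corresponding inputs $x$ are collinear, and Lemma A.1 allows $t'=t(tm)^{l-1}$. Summing over chains gives $\mathcal R(f)\ge1/2-t'D2^{k/r+1}/q$, and $D\le d$. ∎

*Proof of Theorem 3.2.* Such an algorithm would yield the following distinguisher. Given $B$, run the algorithm for its allotted time, and reject unless it outputs a network obeying the size bound. Estimate the error of that network from $n$ fresh samples of $\mu_B$, and accept if the estimate is at most $0.4925$. Exact evaluation takes polynomial time, since each layer adds only polynomially many bits to the rational values computed.

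With probability $1-o(1)$, the estimate is within $0.002$ of the truth. A planted $B$ is therefore accepted with probability at least $1/2-o(1)$. For uniform $B$, Lemma 2.3 shows that with probability $1-o(1)$ every network obeying the size bound has error at least $0.495$. So a uniform $B$ is accepted with probability $o(1)$, contradicting $\mathrm{LWE}(k)$. ∎

### A.2 Proof of upper bound

*Proof of Lemma 2.1.* For $z\in[0,1]$, let
$$Z_a(z):=\operatorname{dist}(az,2\mathbb Z)=a\sigma_{\mathrm R}(z)+2a\sum_{i=1}^{a-1}(-1)^i\sigma_{\mathrm R}(z-i/a).$$
Since $Z_b(z)\equiv\pm bz \pmod 2$, it follows that $Z_a\circ Z_b=Z_{ab}$. Thus $Z_{a^l}$ is a linear function of the last of $l$ layers with $a$ nodes each. The number $2(g_i+F)/a^l$ lies in $[0,1]$, and $Z_{a^l}$ maps it to $2\operatorname{dist}(g_i,\mathbb Z)$. Run $p$ copies in parallel and finish with the node
$$\sigma_{\mathrm R}\Big(\tfrac12-\sum_i2\operatorname{dist}(g_i,\mathbb Z)\Big).$$
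Its value is at least $1/2$ exactly when every $g_i$ is an integer. ∎

*Proof of Lemma 2.2.* Represent $u$ by entries in $\{0,\dots,q-1\}$ and let $b:=(u,0,-1)$. On the support of $\mu_B$,
$$\langle b,x\rangle\equiv(1-y)/2\pmod1 .$$
Lemma 2.1 with $a=2$ and $F=dq$ gives the first claim.

In the planted case, $\langle e,z\rangle+\langle s,Az\rangle\equiv\langle u,z\rangle\pmod q$. Hence $w:=(e,s,-1)$ satisfies the same congruence as $b$. By the Gaussian tail bound, $\|w\|_\infty\le n\le d$ except with probability at most $2d\exp(-n/2)$. ∎

*Proof of Lemma 3.1.* All the lattices in Algorithm 1 contain $q\mathbb Z^d$ and are defined by linear congruences modulo $q$. Their bases can be computed in polynomial time by Hermite normal form. The homomorphism $b\mapsto2^i\langle b,x\rangle \bmod 1$ sends $L_{i+1}$ into $\{0,1/2\}$ and has kernel $L_i$. So $L_{i+1}\setminus L_i$ is empty or a single coset of $L_i$.

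The target vector $w$ lies in $L=L_k$. It does not lie in $L_0$, because $x$ is negative. It thus belongs to one of these cosets, and the vector kept has Euclidean norm at most $\gamma\|w\|_2\le\gamma d^{3/2}$. Reduction modulo $q$ neither increases the norm nor changes the test, so $\|b\|_1\le F$.

The new vector rejects $x$, whereas every vector in the group generated by $\mathcal T$ and $q\mathbb Z^d$ accepts it. Each iteration therefore at least doubles the subgroup of $\mathbb Z_q^d$ generated by $\mathcal T$. There are at most $dk$ iterations, after which all examples are classified correctly.

The classifier is determined by at most $dk$ elements of $\mathbb Z_q^d$, so there are at most $2^{d^2k^2}$ possibilities. A union bound over those with error above $\epsilon$ gives the sample size. Lemma 2.1 gives the network. ∎

### A.3 Proof of Theorem 1.1

Part 1 is Lemma 2.1 with $p=l=1$ and $F=d^2$. Part 2 is Lemma 3.1 with $\gamma=2^{d/2}$ and $a=2$.

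For part 3, suppose a learner runs in time $(dk)^{c_0}$ when $\epsilon=0.49$ and $\delta=1/4$. Its output then has width $m\le(dk)^{c_0}$. Take $r=2$, so that $d=3n+4$, and run the learner on $\mu_B$ for planted $B$. By Lemma 2.2, it achieves error at most $0.49$ with probability at least $3/4-o(1)$. This contradicts Theorem 3.2 provided that $400d(tm)^l\le2^{k/2}$ for large $n$.

If $l$ is constant, take $k=\lceil C\log_2n\rceil$. Whatever the constant $C$, for large $n$ it holds that $tm\le n^{c_0+1}$ and $400d\le n^2$. So any large constant $C\ge2l(c_0+1)+4$ works.

If $l\le d^{1-\eta}$, where one may assume $\eta<1$, take $k=\lceil n^{1-\eta/2}\rceil$. Then $\log_2(400d(tm)^l)=O(n^{1-\eta}\log n)=o(k)$. ∎

## B Proof of Theorem 1.2

Let $j:=l-1$, the number of hidden layers to be defeated. As in [5], inputs are arranged in $j$ levels of nested clusters, so that each level makes one more layer affine. The innermost clusters are made large enough that $c(z,y)$ reveals almost nothing about which cluster contains $z$. For uniform $B$, they also split into alternating chains.

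### B.1 The domain and its reader

Fix an integer constant $\lambda\ge2$, and set
$$H:=\lambda n^{\lambda(\lambda+1)+1},\qquad K:=4\lambda H,\qquad W:=Kn,\qquad G:=(\lambda W)^\lambda .$$
For $1\le i\le\lambda$ and $0\le a<n$, draw $\phi_{i,a}\in\{0,\dots,H-1\}^\lambda$ uniformly and independently. Encode a word $\alpha\in\{0,\dots,n-1\}^\lambda$ by
$$E(\alpha):=K\alpha+\sum_{i=1}^\lambda\phi_{i,\alpha_i}.$$
Each coordinate satisfies $K\alpha_p\le E(\alpha)_p<K\alpha_p+K/4\le W$.

**Lemma B.1.** *With probability at least $1-1/n$, the following holds. For every nonzero $\theta\in\mathbb R^\lambda$ and every interval $J$ of length less than $\|\theta\|_\infty/G$, at most $2^\lambda$ words satisfy $\langle\theta,E(\alpha)\rangle\in J$.*

*Proof.* Let $o(\alpha)\in\{0,1\}^{\lambda n}$ list the indicators $\mathbb 1[\alpha_i=a]$. Then $E(\alpha)=\Psi o(\alpha)$, where $\Psi$ is a fixed matrix plus the matrix with columns $\phi_{i,a}$.

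Suppose $o(\alpha^0),\dots,o(\alpha^\lambda)$ are affinely independent, and let $U$ have columns $o(\alpha^i)-o(\alpha^0)$. As $U$ has a left inverse, $\det(\Psi U)$ is a nonzero polynomial of degree at most $\lambda$ in the random entries. By the Schwartz–Zippel lemma, it vanishes with probability at most $\lambda/H$. There are at most $n^{\lambda(\lambda+1)}$ tuples, so with probability at least $1-1/n$ none of these determinants vanishes.

An affine subspace of dimension $p$ contains at most $2^p$ Boolean vectors, since it projects injectively onto some $p$ coordinates. So if more than $2^\lambda$ words land in $J$, they include a tuple as above. The integer matrix $\Psi U$ is then invertible, with entries at most $W$ in absolute value. By Cramer's rule, the entries of its inverse are at most $(\lambda-1)!\,W^{\lambda-1}$ in absolute value. The entries of $\theta^\top\Psi U$ are at most $|J|$ in absolute value. Therefore $\|\theta\|_\infty\le\lambda!\,W^{\lambda-1}|J|\le G|J|$, a contradiction. ∎

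Let $D:=\lambda n^2$, and apply $E$ blockwise to words of length $D$. Suppose the conclusion of Lemma B.1 holds, $\theta\in\mathbb R^D$ is nonzero, and $\alpha$ is a uniform word. Conditioning on all blocks except one containing a largest entry of $\theta$ gives
$$\Pr[\langle\theta,E(\alpha)\rangle\in J]\le(2/n)^\lambda\qquad\text{whenever }|J|<\|\theta\|_\infty/G.\tag{1}$$

Set $\Gamma:=8DGW$, and let $R$ be the power of two in $[n^4,2n^4)$. Given words $\alpha^1,\dots,\alpha^j$ and $\tau\in\{0,\dots,R-1\}^D$, define
$$z^{(0)}:=\tau,\qquad z^{(i)}:=z^{(i-1)}+\Gamma^iE(\alpha^i),\qquad z:=z^{(j)}.$$
By induction, $z^{(i)}\in[0,2W\Gamma^i)^D$. Choose $k=\lceil C\log_2n\rceil$ with the constant $C=C(j,\lambda)$ large enough that $q\ge2W\Gamma^j$.

For $c\in\{0,\dots,q-1\}^{n+1}$, let $\bar c$ list the $k$ terms of the binary expansion of each coordinate. Each term lies in $\{0,2^p\}$ for its position $p$, and the terms of a coordinate sum to that coordinate. The domain $X$ consists of all points $(z,\bar c)/q$, so $d=D+(n+1)k$. It does not depend on $B$.

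**Lemma B.2.** *For large $n$, the domain $X$ has an efficiently computable reader of depth $j$ and length at most $n^{10}$.*

*Proof.* Suppose $z^{(i)}$ is an affine function of the current layer, as $z^{(j)}$ is of the input. For each coordinate $p$, the number $\zeta:=z^{(i)}_p/(K\Gamma^i)$ lies in $[\alpha^i_p,\alpha^i_p+1/2]$, because $2W/(K\Gamma)\le1/4$. Hence, for $0\le a\le n$,
$$\mathbb 1[\alpha^i_p\ge a]=\sigma_{\mathrm R}(2\zeta-2a+1)-\sigma_{\mathrm R}(2\zeta-2a).$$
Let the next layer contain these nodes, together with copies of the input and of all earlier nodes. Copying is possible since these values are nonnegative. The indicators $\mathbb 1[\alpha^i_p=a]$ are affine functions of this layer, and therefore so are $E(\alpha^i)$ and $z^{(i-1)}$.

After $j$ layers, let $g(x)$ list all the indicators, the entries of $\tau$, and the bits of $c$, padded with zeros to length $T:=2n^4$. Then $qx$ is an integer linear function of $g(x)$. The layers have $O(n^3)$ nodes and all numbers have $O(\log n)$ bits, so the total length is $O(n^7\log n)$. ∎

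### B.2 Proof of lower bound

Let $\nu_B$ draw $\boldsymbol\alpha=(\alpha^1,\dots,\alpha^j)$, $\tau$ and $y$ uniformly and independently. It outputs $x=(z,\bar c)/q$ with label $y$, where $c=c(z,y)$.

**Lemma B.3.** *Let $B$ be uniform. With probability $1-o(1)$ over $B$ and $E$, for all $m$, every $f\in\mathcal N(\sigma;m,j+1)$ satisfies, on $\nu_B$,*
$$\mathcal R(f)\ge\frac12-jmt\Big(\frac2n\Big)^\lambda-\frac1n-\frac{tD}R.$$

*Proof.* For large $n$, $D-1\ge(k+1)(n+1)$, so Lemma A.2 applies with $\rho=1$ and with $\rho=\log_2R$. Together with Lemma B.1 and Markov's inequality, it shows that the following hold with probability $1-o(1)$:

- inequality (1);
- some $v\in\{0,1\}^D$ has $Bv=h \bmod q$;
- $B\tau \bmod q$ is within $1/n$ of uniform in total variation.

Fix such $B$ and $E$, and fix $f$. Define boxes
$$C_i:=\sum_{i'>i}\Gamma^{i'}E(\alpha^{i'})+[0,2W\Gamma^i]^D,\qquad 0\le i\le j,$$
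so that $z\in C_0\subseteq C_1\subseteq\dots\subseteq C_j$. For a fixed value of $c$, regard the nodes of $f$ as functions of $z\in\mathbb R^D$. Call $(\boldsymbol\alpha,c)$ *good* if every hidden node is affine on $C_0$.

*Most pairs are good.* First fix $c$, and reveal $\alpha^j,\dots,\alpha^1$ in that order. Suppose the first $j-i$ layers are affine on $C_i$, which is vacuous for $i=j$. On $C_i$, the argument of $\sigma$ at a node of the next layer has the form $\langle\theta,z\rangle+\theta_0$. Here $\theta$ and $\theta_0$ depend only on $c$ and the words already revealed.

If $\theta=0$, the node is constant. Otherwise, its argument on $C_{i-1}$ stays within $2W\Gamma^{i-1}\|\theta\|_1$ of $\Gamma^i\langle\theta,E(\alpha^i)\rangle+\theta_0'$, where $\theta_0'$ does not depend on $\alpha^i$. The argument can meet a given breakpoint of $\sigma$ only if $\langle\theta,E(\alpha^i)\rangle$ lies in a fixed interval of length
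$$4W\|\theta\|_1/\Gamma\le\|\theta\|_\infty/(2G).$$
By (1) and a union bound over nodes and breakpoints, the whole layer is affine on $C_{i-1}$ except with probability $mt(2/n)^\lambda$. For fixed $c$, the pair $(\boldsymbol\alpha,c)$ thus fails to be good with probability at most $jmt(2/n)^\lambda$.

Under $\nu_B$, conditionally on $\boldsymbol\alpha$ and $y$, the vector $c$ is a translate of $B\tau$. So $(\boldsymbol\alpha,c)$ is within $1/n$ of a pair in which $c$ is uniform and independent of $\boldsymbol\alpha$. It therefore fails to be good with probability at most $\pi:=jmt(2/n)^\lambda+1/n$.

*Good pairs force errors.* For each $\boldsymbol\alpha$, split the possible pairs $(z,y)$ into chains by Lemma A.3, with $V=1$. The pair $(\boldsymbol\alpha,c)$ is constant on each chain. When it is good, $f$ is $\sigma$ of an affine function on $C_0$, so $f$ is $t$-sawtooth along the chain. Summing over the good chains gives $\mathcal R(f)\ge(1-\pi)/2-tD/R$. ∎

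### B.3 Proof of Theorem 1.2

For the upper bound, run steps 1 and 2 of Algorithm 1 with Babai's subroutine. For each $b\in\mathcal T$, put $b':=(M^\top b \bmod q)/q\in[0,1)^T$. Since $g(x)$ is an integer vector,
$$\langle b,x\rangle=\langle M^\top b,g(x)\rangle/q\equiv\langle b',g(x)\rangle\pmod1$$
on the domain. The right side is an affine function of the reader's last layer, with values in $[0,T^2]$. By Lemma 2.1, one further layer of at most $4dkT^2$ nodes and an output node compute the classifier of Algorithm 1. This makes $l+1$ layers in all, and Lemma 3.1 bounds the error.

For the lower bound, suppose an efficient learner outputs networks with $l=j+1$ layers when $\epsilon=0.49$ and $\delta=1/4$. There is an integer $c_1\ge1$ such that it runs in time $n^{c_1}$ whenever $d$, $k$ and the length of the reader are at most $n^{10}$. Take $\lambda:=c_1+1$. By Lemma B.2, for large $n$ the learner's outputs on $X$ have width $m\le n^{c_1}$.

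Given an LWE challenge $B$, draw $E$, construct the reader, and run the learner on $\nu_B$ for its allotted time. Accept if it outputs a network with at most $l$ layers whose error on $n$ fresh examples is at most $0.4925$.

If $B$ is planted, form $w$ from $(e,s,-1)$ by repeating each of its last $n+1$ entries $k$ times. As in Lemma 2.2, $\langle w,x\rangle\equiv(1-y)/2\pmod1$ on the support of $\nu_B$, and $\|w\|_\infty\le d$ with probability $1-o(1)$. The test therefore accepts with probability at least $3/4-o(1)$.

If $B$ is uniform, Lemma B.3 shows that with probability $1-o(1)$ every possible output has error at least $1/2-O(1/n)$. The test then accepts with probability $o(1)$. Since $k=\lceil C\log_2n\rceil$ for a constant $C$, this contradicts polynomial-modulus LWE. ∎
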